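\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\def\calA{{\mathcal{A}}}
\def\calN{{\mathcal{N}}}

\begin{document}

\title{Group Sparse Recovery by the Primal Dual Active Set Algorithm:
A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jiao, Jin and Lu that the group primal
dual active set algorithm with continuation reaches the oracle solution in
finitely many steps. The proof rests on one estimate: the quantity that the
algorithm thresholds is close to the true size of the group, with the same
bound for all groups. This estimate justifies the initial parameter, the
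update of the active set and the stopping rule. No bound on an inverse Gram
matrix and no auxiliary parameters are needed. The argument also weakens the
conditions on coherence, noise and decreasing factor, and bounds the number of
iterations explicitly.
\end{abstract}

\begin{IEEEkeywords}
group sparsity, $\ell^0(\ell^2)$ penalty, blockwise mutual coherence, primal
dual active set algorithm, continuation, oracle solution
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{M}{any} problems in signal processing and statistics ask for a
vector $x^\dag\in\mathbb{R}^p$ with few nonzero entries, given a matrix
$\Psi\in\mathbb{R}^{n\times p}$ and noisy data
\begin{equation}\label{eqn:model}
  y=\Psi x^\dag+\eta,\qquad \|\eta\|\le\epsilon .
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm, and $n$ may be much smaller than $p$.

\subsection{Group sparse recovery}
When the entries are divided into known groups, of which only $T$ are nonzero,
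a natural model is
\begin{equation}\label{eqn:groupl0}
  \min_{x\in\mathbb{R}^p}\ \tfrac12\|\Psi x-y\|^2
  +\lambda\|x\|_{\ell^0(\ell^2)},
\end{equation}
where $\|x\|_{\ell^0(\ell^2)}$ counts the nonzero groups of $x$. For this
model, Jiao, Jin and Lu \cite{JJL:group} introduced the group primal dual
active set with continuation (GPDASC) algorithm. It alternates between
selecting groups by thresholding and fitting them by least squares, and lowers
$\lambda$ by a factor $\rho$ until the residual falls to the noise level.

Their main result \cite[Theorem 13]{JJL:group} is the following. Let $\mu$ be
the blockwise mutual coherence of $\Psi$ and $m$ the size of the weakest
nonzero group (see Section \ref{sec:prelim}). If
\begin{equation}\label{eqn:old}
  0<\mu<\frac1{3T},\qquad \epsilon\le tm,\qquad 0\le t<\frac{1-3\mu T}{2},
\end{equation}
then for suitable $\rho$ and any cap on the inner iterations, GPDASC ends after
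finitely many steps at the oracle solution, i.e., the least-squares fit on the
true groups. The range of $\rho$ given in their proof is
\begin{equation}\label{eqn:oldrho}
  \frac{4(\mu T+t)^2}{(1-\mu T)^2}<\rho<1 .
\end{equation}

\subsection{The approach and our contributions}
The proof in \cite{JJL:group} first bounds the inverse of a block Gram matrix.
From this it derives three estimates: one for the primal variable, and two for
the dual variable, on the missed and on the false groups. It then constructs
two auxiliary parameters from $\rho$ and tracks the corresponding level sets of
$x^\dag$ through three cases. The stopping rule requires a separate expansion
of the squared residual.

Our contribution is to replace these ingredients by Lemma \ref{lem:score},
which estimates the \emph{sum} of the primal and dual variables directly. The
error of this sum is controlled by the primal error. On the active set the dual
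variable vanishes, so there the two errors coincide, and the estimate closes on
itself. The least-squares system is therefore never solved in the analysis. The
stopping rule and the initial parameter both follow from a single line,
\eqref{eqn:res}, and what remains is an induction with the fixed constant $2$.

In addition, \eqref{eqn:old} is relaxed to $\epsilon\le tm$ with $\mu T+t<1/2$,
the denominator in \eqref{eqn:oldrho} disappears, and the number of iterations
is bounded explicitly. The proofs use no result from the literature.

\subsection{Connections with existing works and organization}
The only earlier proof of the theorem known to us is that of \cite{JJL:group}.
It follows the analysis for groups of size one in \cite{JJL:pdasc}, which also
uses an inverse Gram bound, three separate estimates and two auxiliary
parameters. From these two papers we keep the plan of confining the active set
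to the true one and measuring progress by the largest missed group. Huang et
al.\ \cite{HJLL} track the largest missed coefficient for a related method that
takes a sparsity level as input.

The argument closest to ours is the analysis in \cite{JJL:ihtc} of iterative
thresholding with continuation; see \cite{Maleki} for an earlier coherence
analysis of iterative thresholding. We borrow from \cite{JJL:ihtc} the
expansion of the thresholded vector around $x^\dag$, and an induction
hypothesis proportional to the threshold. That algorithm has no least-squares
step, starts from a parameter assumed to be large enough and stops at one
chosen in advance, so its analysis does not give the present theorem. These
three points are what Lemma \ref{lem:score} handles. Absorbing the largest
component into the left-hand side, as we do in its proof, is the classical
device for diagonally dominant systems; see, e.g., \cite{Varah}.

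Section \ref{sec:prelim} fixes the notation and states the estimate. Section
\ref{sec:alg} recalls the algorithm and states the convergence theorem. The
proof occupies Appendices \ref{app:score} and \ref{app:main}. Appendix
\ref{app:sharp} contains an optional refinement of the constants.

\section{Preliminaries}\label{sec:prelim}
This section introduces the quantities that enter the proof.

\subsection{Problem setting and notations}
Let $\{G_i\}_{i=1}^N$ be a partition of $\{1,\ldots,p\}$, and let $x_{G_i}$ and
$\Psi_{G_i}$ collect the entries and columns indexed by $G_i$. As in
\cite{JJL:group}, each $\Psi_{G_i}$ has full column rank. We write $\calN_i$
for its range and $P_i$ for the orthogonal projection onto $\calN_i$. The true
active set is $\calA^\dag=\{i:x^\dag_{G_i}\ne0\}$, with $T=|\calA^\dag|\ge1$.
For $\calA\subseteq\{1,\ldots,N\}$, put
\begin{equation*}
  w_i=\|\Psi_{G_i}x^\dag_{G_i}\|,\quad
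  m=\min_{i\in\calA^\dag}w_i,\quad
  E(\calA)=\max_{i\notin\calA}w_i,
\end{equation*}
where an empty maximum is zero. We call $w_i$ the size of the $i$th group. It
is positive exactly when $i\in\calA^\dag$.

Let $x^{\calA}$ minimize $\|\Psi x-y\|$ among the vectors that vanish on all
groups outside $\calA$, and let $r^{\calA}=y-\Psi x^{\calA}$. The normal
equations read
\begin{equation}\label{eqn:normal}
  P_ir^{\calA}=0\qquad\text{for all } i\in\calA .
\end{equation}
The oracle solution is $x^o=x^{\calA^\dag}$.

\subsection{Blockwise mutual coherence}
The blockwise mutual coherence \cite{GZM,EV,JJL:group} is the least $\mu\ge0$
such that $\langle u,v\rangle\le\mu\|u\|\|v\|$ whenever $u\in\calN_i$,
$v\in\calN_j$ and $i\ne j$. Taking $u=P_iv$ gives $\|P_iv\|\le\mu\|v\|$. Hence,
if $e_j\in\calN_j$ for all $j$ and $e_j=0$ for $j\notin\calA^\dag$, then for
every $i$
\begin{equation}\label{eqn:cross}
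  \Big\|P_i\sum_je_j-e_i\Big\|\le\sum_{j\ne i}\|P_ie_j\|
  \le\mu T\max_j\|e_j\| .
\end{equation}

We work under the following condition, which is implied by \eqref{eqn:old}.
\begin{assumption}\label{ass}
There is $t\ge0$ such that $\epsilon\le tm$ and $\theta:=\mu T+t<1/2$.
\end{assumption}

Since $\mu T<1$, \eqref{eqn:cross} shows that $\sum_je_j=0$ forces every $e_j$
to vanish. Thus the columns of the true groups are linearly independent, and
$x^{\calA}$ is unique for each $\calA\subseteq\calA^\dag$.

Define the \emph{score} of the $i$th group by
\begin{equation*}
  z_i(\calA)=\|\Psi_{G_i}x^{\calA}_{G_i}+P_ir^{\calA}\| .
\end{equation*}
The next lemma compares scores with sizes; its proof is in Appendix
\ref{app:score}.

\begin{lemma}\label{lem:score}
Under Assumption \ref{ass}, if $\calA\subseteq\calA^\dag$ and
$M\ge\max(m,E(\calA))$, then
\begin{equation*}
  |z_i(\calA)-w_i|\le\theta M,\qquad i=1,\ldots,N .
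\end{equation*}
\end{lemma}

\section{Group Primal-Dual Active Set Algorithm}\label{sec:alg}
We first express the algorithm through the scores, and then state its
convergence.

\subsection{GPDASC algorithm}
Algorithm \ref{alg} restates \cite[Algorithm 1]{JJL:group}, with
$\bar\Psi_{G_i}=(\Psi_{G_i}^\top\Psi_{G_i})^{1/2}$.

\begin{algorithm}
\caption{GPDASC \cite{JJL:group}, with $\rho\in(0,1)$ and $K_{\max}\ge1$}
\label{alg}
\begin{algorithmic}[1]
\STATE Start from $\lambda_0=\frac12\|y\|^2$, $x=0$ and
       $\calA=\calA(\lambda_0)=\emptyset$.
\FOR{$s=1,2,\ldots$}
  \STATE $\lambda_s\leftarrow\rho\lambda_{s-1}$.
  \FOR{$k=0,\ldots,K_{\max}$}
    \STATE With $d=\Psi^\top(y-\Psi x)$, form
      \[\calA^+=\{i:\|\bar\Psi_{G_i}x_{G_i}+\bar\Psi_{G_i}^{-1}d_{G_i}\|
        >\sqrt{2\lambda_s}\}.\]
    \STATE Leave the inner loop if $\calA^+=\calA$.
    \STATE $\calA\leftarrow\calA^+$, then $x\leftarrow x^{\calA}$.
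  \ENDFOR
  \STATE Record $\calA(\lambda_s)=\calA$. Return $x$ if
         $\|\Psi x-y\|\le\epsilon$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The matrix $U_i=\Psi_{G_i}\bar\Psi_{G_i}^{-1}$ has orthonormal columns, and
$U_iU_i^\top=P_i$. Therefore $w_i=\|\bar\Psi_{G_i}x^\dag_{G_i}\|$, which is the
size used in \cite{JJL:group}. Moreover, $U_i$ maps the vector tested in line 5
to $\Psi_{G_i}x_{G_i}+P_i(y-\Psi x)$. Since $x=x^{\calA}$ whenever line 5 is
reached, that line computes
\begin{equation}\label{eqn:update}
  \calA^+=\{i:z_i(\calA)>\tau_s\},\quad
  \tau_s:=\sqrt{2\lambda_s}=\rho^{s/2}\|y\| .
\end{equation}
So $\calA(\lambda_s)$ arises from $\calA(\lambda_{s-1})$ by applying the map
$\calA\mapsto\calA^+$ a finite, positive number of times. Nothing else about
the inner loop will be used.

\subsection{Convergence analysis}
Our main result reads as follows.

\begin{theorem}\label{thm:main}
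Under Assumption \ref{ass}, take any $\rho\in(0,1)$ with $\rho\ge4\theta^2$ and
any $K_{\max}\ge1$. Then all active sets of Algorithm \ref{alg} lie in
$\calA^\dag$, and the algorithm returns $x^o$ after at most
\begin{equation*}
  S=1+\frac{2\ln(2\|y\|/m)}{\ln(1/\rho)}
\end{equation*}
outer iterations.
\end{theorem}

Since \eqref{eqn:old} implies Assumption \ref{ass} and \eqref{eqn:oldrho}
implies $\rho\ge4\theta^2$, this contains \cite[Theorem 13]{JJL:group} with its
whole range of $\rho$.

The idea is that if every score is within $\tau_s$ of the true size, then
thresholding at $\tau_s$ admits no false group and misses no group larger than
$2\tau_s$. By Lemma \ref{lem:score}, the scores in the next outer iteration are
then accurate to $2\theta\tau_s\le\tau_{s+1}$, and the reasoning repeats. The
full proof is in Appendix \ref{app:main}.

\begin{remark}
The proof also covers two situations that the argument in
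\cite[Appendix J]{JJL:group}, as written, does not. Step 2 there uses
$\epsilon\le tE(\calA)$, which fails for $\epsilon>0$ if an inner loop reaches
$\calA=\calA^\dag$. Step 4 there reduces to an inequality that requires
$1-2t>t^2$, whereas \eqref{eqn:old} allows, e.g., $t=0.45$ and $\mu T=0.01$.
\end{remark}

For a true group, the sum in \eqref{eqn:cross} has one term fewer. Keeping
track of this improves the constants; see Appendix \ref{app:sharp}.

\begin{proposition}\label{prop:sharp}
Let $\mu>0$, $\epsilon\le tm$ and $\kappa:=(2T-1)\mu+2t<1$. Then the
conclusions of Theorem \ref{thm:main} hold for all $\rho\in[\kappa^2,1)$ and
$K_{\max}\ge1$.
\end{proposition}

\begin{remark}
These are the constants obtained in \cite{JJL:pdasc} for groups of size one. A
standard example (cf.\ \cite{CWX}) shows that $\kappa=1$ cannot be allowed. Let
the columns of $\Psi$, each forming a group, be the $2T$ unit vertices of a
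regular simplex centered at the origin, so that $\mu=1/(2T-1)$. They sum to
zero, and hence two $T$-sparse signals with disjoint supports give the same
noiseless data.
\end{remark}

\section{Conclusions}
We have derived the finite-step convergence of GPDASC to the oracle solution
from one comparison between the scores and the true group sizes. The proof
holds under weaker conditions than the original one. It also shows that the
algorithm solves at most $(K_{\max}+1)S$ least-squares problems, each on at
most $T$ groups. We have not determined the smallest admissible $\rho$, or the
best possible condition on the noise.

\appendices

\section{Proof of Lemma \ref{lem:score}}\label{app:score}
\begin{IEEEproof}
Write $r=r^{\calA}$, and let
\begin{equation*}
  e_i=\Psi_{G_i}(x^\dag_{G_i}-x^{\calA}_{G_i}),\qquad
  \delta=\max_i\|P_ir-e_i\| .
\end{equation*}
The vectors whose norms define $z_i(\calA)$ and $w_i$ differ by $P_ir-e_i$, so
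it is enough to show $\delta\le\theta M$.

For $j\in\calA$, \eqref{eqn:normal} gives $\|e_j\|\le\delta$. For
$j\notin\calA$, we have $\|e_j\|=w_j\le M$; in particular $e_j=0$ for
$j\notin\calA^\dag$. Since $r=\eta+\sum_je_j$ and
$\|P_i\eta\|\le\epsilon\le tM$, \eqref{eqn:cross} yields
\begin{equation*}
  \delta\le tM+\mu T\max(\delta,M)\le\theta\max(\delta,M).
\end{equation*}
As $\theta<1$, this excludes $\delta>M$, and so $\delta\le\theta M$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{IEEEproof}
\textbf{Step 1} (stopping rule). Let $\calA\subsetneq\calA^\dag$, so that
$E(\calA)\ge m$. Pick $i\notin\calA$ with $w_i=E(\calA)$. Then
$z_i(\calA)=\|P_ir^{\calA}\|$, and Lemma \ref{lem:score} with $M=E(\calA)$
gives
\begin{equation}\label{eqn:res}
  \|r^{\calA}\|\ge z_i(\calA)\ge(1-\theta)E(\calA)
  >\tfrac12E(\calA)>\epsilon .
\end{equation}
On the other hand, $\|r^{\calA^\dag}\|\le\|y-\Psi x^\dag\|\le\epsilon$. Thus
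$\calA^\dag$ passes the test in line 9, and none of its proper subsets does.

\smallskip\noindent\textbf{Step 2} (induction). We show that, as long as the
algorithm runs,
\begin{equation}\label{eqn:inv}
  \calA(\lambda_s)\subseteq\calA^\dag\quad\text{and}\quad
  E(\calA(\lambda_s))\le2\tau_s .
\end{equation}
For $s=0$ this follows from \eqref{eqn:res} with $\calA=\emptyset$, because
$\|r^{\emptyset}\|=\|y\|=\tau_0$. Suppose that it holds for $s-1$ and that the
$s$th outer iteration is executed. Then $\calA(\lambda_{s-1})$ is empty or has
failed the test, so it is not $\calA^\dag$, and
\begin{equation}\label{eqn:alive}
  m\le E(\calA(\lambda_{s-1}))\le2\tau_{s-1}.
\end{equation}
Take any $\calA\subseteq\calA^\dag$ with $E(\calA)\le2\tau_{s-1}$. Lemma
\ref{lem:score} with $M=2\tau_{s-1}$, together with $2\theta\le\sqrt\rho$,
gives
\begin{equation*}
  |z_i(\calA)-w_i|\le2\theta\tau_{s-1}\le\tau_s\qquad\text{for all } i .
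\end{equation*}
By \eqref{eqn:update}, $\calA^+$ therefore contains no $i$ with $w_i=0$ and
every $i$ with $w_i>2\tau_s$. That is, $\calA^+\subseteq\calA^\dag$ and
$E(\calA^+)\le2\tau_s$. Since $\tau_s\le\tau_{s-1}$, the same reasoning applies
again to $\calA^+$. Starting from $\calA(\lambda_{s-1})$, every set produced by
the inner loop thus has these two properties, which proves \eqref{eqn:inv}.

\smallskip\noindent\textbf{Step 3} (termination). By \eqref{eqn:alive}, the
$s$th outer iteration is executed only if $m\le2\rho^{(s-1)/2}\|y\|$, i.e.,
only if $s\le S$. So the algorithm stops. By \eqref{eqn:inv} and Step 1, its
last active set is $\calA^\dag$, and it returns $x^o$.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}
\begin{IEEEproof}
Let $\theta=\mu T+t$, $a=\theta-\mu$ and $c=1+a/\theta$. Then
$a+\theta=c\theta=\kappa<1$ and $1\le c\le2$. The uniqueness of $x^{\calA}$ and
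the proof of Lemma \ref{lem:score} need only $\theta<1$, so both remain valid.
That proof also shows $\|e_j\|\le M$ for all $j$. For $i\in\calA^\dag$, the sum
over $j\ne i$ in \eqref{eqn:cross} has at most $T-1$ nonzero terms, so under
the lemma's conditions on $\calA$ and $M$,
\begin{equation}\label{eqn:fine}
  |z_i(\calA)-w_i|\le aM\qquad\text{for all } i\in\calA^\dag .
\end{equation}

We now follow Appendix \ref{app:main} with $c$ in place of $2$ in
\eqref{eqn:inv} and \eqref{eqn:alive}. In Step 1, \eqref{eqn:fine} gives
\begin{equation*}
  \|r^{\calA}\|\ge(1-a)E(\calA)>\theta E(\calA)\ge\epsilon .
\end{equation*}
For $\calA=\emptyset$ this yields $E(\emptyset)\le c\tau_0$, since
$c(1-a)=1+a(1-\kappa)/\theta\ge1$. In Step 2, take $M=c\tau_{s-1}$. Then
$\theta M=\kappa\tau_{s-1}\le\tau_s$, so $\calA^+\subseteq\calA^\dag$ by Lemma
\ref{lem:score}. By \eqref{eqn:fine}, every $i\in\calA^\dag\setminus\calA^+$
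satisfies
\begin{equation*}
  w_i\le\tau_s+aM\le(1+a/\theta)\tau_s=c\tau_s ,
\end{equation*}
which closes the induction. Step 3 is unchanged, because $c\le2$.
\end{IEEEproof}

\end{document}
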